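\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,tikz}
\usetikzlibrary{positioning}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{standingassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Glob}{\mathcal{G}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Coupling Constraints and Local Minimizers]
{On Coupling Constraints and Local Minimizers in Pessimistic Linear
Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Coupling constraints can be removed from a pessimistic linear bilevel
  problem without changing its global minimizers, but the known
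  reformulation can create local minimizers that are not even feasible.
  We give a polynomial-time reformulation without coupling constraints
  that has, after projection, exactly the same local and the same global
  minimizers as the given problem. The only assumption is that the given
  problem is solvable, and the optimistic and pessimistic versions of the
  new problem coincide. If the set of local minimizers is bounded, one
  additional leader variable suffices, and the correspondence is a
  bijection that preserves objective values and strictness. Unless
  $\mathrm{P}=\mathrm{NP}$, neither this variable nor the boundedness
  condition can be dropped from the latter result. For global minimizers
  alone, no additional leader variable is needed.
\end{abstract}

\keywords{Pessimistic bilevel optimization, Coupling constraints,
Local minimizers, Exact penalization}
\subjclass[2020]{90C26, 90C60, 91A65}

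\maketitle

\section{Introduction}

In a bilevel problem, a leader optimizes while taking into account that
a follower will respond by solving an optimization problem of his own;
see Dempe~\cite{Dempe} for an introduction. If the response is not
unique, the optimistic model lets the leader select it, whereas the
pessimistic model makes her hedge against all optimal
responses~\cite{Wiesemann}. In both models, constraints of the leader
that involve the response are called coupling constraints. Many results
and methods are available only in their absence, so it is useful to know
in which sense they can be removed.

For global minimizers, this is well understood. Henke, Lefebvre,
Schmidt, and Th\"urauf~\cite{HLST-opt} remove coupling constraints from
optimistic linear problems by exact penalization. Sugishita and
Carvalho~\cite{SC-single} point out that this requires the penalized
problem to be bounded, and they give a corrected proof. They also show
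that no polynomial-time removal preserves feasibility unless
$\mathrm{P}=\mathrm{NP}$~\cite{SC-price}. The starting point of this note
is the main result of Henke et al.~\cite{HLST}. Building on
Zeng~\cite{Zeng}, they transform a pessimistic linear problem with
coupling constraints into an optimistic and into a pessimistic problem
without such constraints. The new problems have additional leader
variables, and their global minimizers project onto the original ones.
More recently, Parra and Salas~\cite{Parra} studied global minimizers of
Zeng's reformulation and of its penalization for nonlinear problems, and
Stein and Zemkoho~\cite{Stein} derived a single-level reformulation,
which is a nonconvex quadratic program in the linear case.

Since bilevel problems are nonconvex, optimality conditions and descent
methods concern local minimizers. Global equivalence says little about
these, as is known from the KKT reformulation~\cite{DempeDutta}. Indeed,
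the reformulations in~\cite{HLST} can have infeasible local minimizers
for all values of the penalty parameters; see Example~\ref{ex}. Penalty
theory excludes such points if the penalty term can be decreased at a
uniform rate at every infeasible point~\cite{Scholtes}.
Kalmoun~\cite{Kalmoun} obtains local equivalence along these lines for
strongly monotone lower levels without coupling constraints. Huyer and
Neumaier~\cite{Huyer} construct exact penalty functions with one
additional variable under a nondegeneracy assumption. The violation of
coupling constraints, however, can have positive local minima, and
finding a point at which it vanishes is NP-hard.

We show that coupling constraints can nevertheless be removed in
polynomial time so that both the local and the global minimizers are
preserved exactly (Theorem~\ref{thm:general}). To the best of our
knowledge, this is also new for optimistic problems
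(Remark~\ref{rem:opt}). We only assume solvability, so the assumptions
of~\cite{HLST} on the follower's feasible sets and on the leader's
objective are not needed. If the set of local minimizers is bounded, one
additional leader variable is enough (Theorem~\ref{thm:bounded}), and
for global minimizers none is needed (Theorem~\ref{thm:global}).
Finally, we prove that the additional variable and the boundedness
condition in Theorem~\ref{thm:bounded} are both necessary unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:lower}).

The main idea is to homogenize the problem before penalizing it. The
polyhedral pieces of the feasible set then become cones with a common
apex, and an infeasible point can be improved by moving towards this
apex. Homogenization is a standard device in disjunctive
programming~\cite{Balas}. That local optimality at the apex of a cone is
a global property underlies the hardness results for local optimization
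in~\cite{Murty,Ahmadi,Prokopyev}. Here, we use this effect to construct
a reformulation.

\section{Problem Statement}

Let $X=\{x\in\R^n : Ux\ge u\}$, and let $S(x)$ denote the solution set
of the lower-level problem
\begin{equation*}
  \min_y \quad f^\top y \quad\st\quad Cx+Dy\ge b.
\end{equation*}
As in~\cite{HLST}, the pessimistic problem with coupling constraints is
\begin{equation}\label{eq:pc}
  \min_{x\in Z}\ c^\top x,\qquad
  Z:=\{x\in X : S(x)\neq\emptyset,\ Ax+By\ge a
  \text{ for all } y\in S(x)\}.
\end{equation}
The rows of $A$ and $B$ are $A_{i\cdot}$ and $B_{i\cdot}$ for
$i\in[m]:=\{1,\dots,m\}$. We write $\Loc$ and $\Glob$ for the sets of
local and global minimizers of~\eqref{eq:pc} and $z^*$ for its optimal
value. A worst-case term in the objective that depends on $y$ can be
moved to the constraints by means of an epigraph variable.

\begin{standingassumption}
  All data are rational and $\Glob\neq\emptyset$.
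\end{standingassumption}

In particular, the follower's feasible set may be unbounded, it may be
empty for some $x\in X$, and $c^\top x$ may be unbounded on~$X$. By
scaling, we take all data to be integers. The scaling of $c$ is undone
by rescaling the objectives constructed below.

A problem without coupling constraints consists of a polyhedron
$\Omega$ of leader decisions~$p$, a lower-level problem
$\min_y\{\tilde f^\top y:\tilde Cp+\tilde Dy\ge\tilde b\}$ with solution
set $\tilde S(p)$, and one of the objectives
\begin{equation}\label{eq:wo}
  F_{\mathrm o}(p)=\tilde c^\top p+\min_{y\in\tilde S(p)}\tilde d^\top y,
  \qquad
  F_{\mathrm p}(p)=\tilde c^\top p+\max_{y\in\tilde S(p)}\tilde d^\top y,
\end{equation}
which is minimized over
$\bar\Omega:=\{p\in\Omega:\tilde S(p)\neq\emptyset\}$. We call the
problem \emph{neutral} if $\bar\Omega=\Omega$ and
$F_{\mathrm o}=F_{\mathrm p}$. A neutral problem is thus an optimistic
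and a pessimistic problem without coupling constraints at the same time.

Following~\cite{HLST}, we regard minimizers as points in the space of
the leader's variables. They are required to have a finite objective
value. A problem with leader variables $p=(x,w)$ is called \emph{locally
equivalent} to~\eqref{eq:pc} if the projection of its local minimizers
onto the $x$-space is $\Loc$ and that of its global minimizers
is~$\Glob$. The reformulations in~\cite{HLST} do not have this property.

\begin{example}\label{ex}
  Minimize $x$ over $X=[0,3]$ subject to the coupling constraint
  $y\ge2$, where the follower solves $\min\{y:|x-1|\le y\le2\}$. Then
  $Z=\{3\}$. The optimistic problem without coupling constraints
  from~\cite[Sections~3.1 and~3.2]{HLST} has the objective
  $x+\kappa_1(2-|x-1|)$. For every $\kappa_1>0$, it has a local minimizer
  with $x=0$. In the pessimistic problem from~\cite[Section~3.3]{HLST},
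  the leader also chooses $\hat y\ge|x-1|$ and
  $\hat\varepsilon\ge\max\{0,2-\hat y\}$, and her objective is
  \[
    x+\kappa_1\hat\varepsilon+\kappa_2(\hat y-|x-1|)
    \ \ge\ x+\min\{\kappa_1,\kappa_2\}\,(2-|x-1|).
  \]
  At $x=0$, equality holds for $(\hat y,\hat\varepsilon)=(1,1)$ or
  $(2,0)$. Hence, there is again a local minimizer with $x=0$ for all
  $\kappa_1,\kappa_2>0$.

  In contrast, consider $x+\theta(1-t)+\kappa(2t-|x-t|)$ on
  $0\le x\le3t\le3$ with $3<\theta<\kappa$. This function decreases
  strictly along the segments from $(x,t)=(0,1)$ to $(0,0)$ and from
  there to $(3,1)$. The next section generalizes this observation.
\end{example}

We use two consequences of Cramer's rule; see
\cite[Chapter~10]{Schrijver}. Let $Q$ be an integer matrix with $r$
columns and $\zeta$ an integer vector, with all entries at most
$\Delta\ge1$ in absolute value. First, the cone $\{d:Qd\ge0\}$ is
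generated by integer vectors of $\ell_\infty$-norm at most
$r!\,\Delta^r$. Second, each vertex of $\{\lambda\ge0:Q\lambda=\zeta\}$
is an integer vector divided by a positive integer, where all these
integers are at most $r!\,\Delta^r$ in absolute value. Neither bound
depends on the number of rows.

\section{A Locally Equivalent Reformulation without Coupling Constraints}

We proceed in three steps, which are shown in Figure~\ref{fig}. We first
describe $Z$ by a homogeneous function that a follower can evaluate. We
then penalize this function, and we finally determine the local
minimizers of the penalized problem.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[node distance=1.3cm and 3.4cm,
    box/.style={draw,rounded corners,align=center,
      minimum width=3.4cm,minimum height=1cm}]
    \node[box] (A) {Problem~\eqref{eq:pc} with\\coupling constraints};
    \node[box,right=of A] (B) {Homogeneous\\violation function};
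    \node[box,below=of B] (C) {Globally equivalent\\neutral problem};
    \node[box,below=of A] (D) {Locally equivalent\\neutral problem};
    \draw[->,thick] (A) -- node[above] {Lemma~\ref{lem:V}} (B);
    \draw[->,thick] (B) -- node[left] {Theorem~\ref{thm:global}} (C);
    \draw[->,thick] (C) -- node[below]
      {Theorems~\ref{thm:bounded}, \ref{thm:general}} (D);
  \end{tikzpicture}
  \caption{The steps of the construction}
  \label{fig}
\end{figure}

\subsection{From Coupling Constraints to a Homogeneous Violation Function}

An \emph{LP function} is a function
$\gamma(p)=\min_y\{\zeta^\top y:Qy\ge Rp\}$ with rational data that is
finite for all~$p$. It is convex and positively homogeneous, and hence
subadditive. Linear functions are LP functions. So are sums, nonnegative
rational multiples, and maxima of LP functions, as well as their
compositions with rational linear maps. A description of the result is
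obtained by concatenating the given ones, with an epigraph variable in
the case of a maximum.

\begin{lemma}\label{lem:neutral}
  Let $\gamma_1,\gamma_2$ be LP functions, $\theta\in\mathbb{Q}$, and
  $\Omega$ a rational polyhedron. A neutral problem with feasible set
  $\Omega$ and objective $\theta+\gamma_1-\gamma_2$ can be computed in
  polynomial time.
\end{lemma}
\begin{proof}
  Let $\gamma_i$ have the data $(\zeta_i,Q_i,R_i)$. The follower
  minimizes $\zeta_1^\top y^1+\zeta_2^\top y^2$ subject to $y^0=1$ and
  $Q_iy^i\ge R_ip$ for $i=1,2$. This problem is solvable and separable,
  so every solution satisfies $\zeta_i^\top y^i=\gamma_i(p)$. The leader
  minimizes $\theta y^0+\zeta_1^\top y^1-\zeta_2^\top y^2$.
\end{proof}

The next lemma combines three known devices: the reverse convex
description of bilevel feasibility~\cite{Tuy}, the use of a separate
follower for each coupling constraint~\cite{Zeng}, and weights for
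lexicographic objectives that do not depend on the right-hand
side~\cite[Lemma~6]{SC-single}. From now on, points of $\R^{n+1}$ are
written as $p=(x,t)$, and $e$ is the all-ones vector.

\begin{lemma}\label{lem:V}
  One can compute in polynomial time LP functions $g,h$ on $\R^{n+1}$
  with integer data such that $V:=g-h$ is nonnegative and
  \[
    V(x,1)=0\iff x\in Z,\qquad\qquad V(x,0)=0\implies Ux\ge0.
  \]
\end{lemma}
\begin{proof}
  Let $Y(\beta):=\{y:Dy\ge\beta\}$,
  $\varphi_\zeta(\beta):=\inf\{\zeta^\top y:y\in Y(\beta)\}$, and
  $\Lambda(\zeta):=\{\lambda\ge0:D^\top\lambda=\zeta\}$. Since there is
  some $x^0\in Z$, we have $\Lambda(f)\neq\emptyset$. Thus,
  $\varphi_f(\beta)$ is finite whenever $Y(\beta)\neq\emptyset$. For such
  $\beta$ and $i\in[m]$, consider
  \[
    \psi_i(\beta):=\inf\{B_{i\cdot}y : Dy\ge\beta,\
    f^\top y\le\varphi_f(\beta)\}.
  \]
  The dual feasible set
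  $\{(\lambda,\nu)\ge0:D^\top\lambda-\nu f=B_{i\cdot}^\top\}$ does not
  depend on~$\beta$. It is nonempty because $\psi_i(b-Cx^0)$ is finite.
  Hence, $\psi_i(\beta)=\lambda^\top\beta-\nu\varphi_f(\beta)$ for one of
  its vertices. By Cramer's rule, we can compute an integer $N\ge1$ that
  bounds $\nu$ at all vertices for all~$i$. Let $f^0:=Nf$ and
  $f^i:=Nf+B_{i\cdot}^\top$. Every $y\in Y(\beta)$ satisfies
  \[
    (f^i)^\top y=\lambda^\top Dy+(N-\nu)f^\top y
    \ge\psi_i(\beta)+N\varphi_f(\beta),
  \]
  with equality if $y$ attains $\psi_i(\beta)$. Therefore,
  \begin{equation}\label{eq:lex}
    \psi_i(\beta)=\varphi_{f^i}(\beta)-\varphi_{f^0}(\beta)
    \qquad\text{if } Y(\beta)\neq\emptyset.
  \end{equation}
  In particular, $\Lambda(f^0),\dots,\Lambda(f^m)$ are nonempty. Compute
  an integer $M$ that bounds the $\ell_1$-norms of their vertices. With
  $\beta=tb-Cx$, define for $i=0,\dots,m$
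  \begin{align*}
    \hat\varphi_i(x,t)
    &:=\min_{y,s}\{(f^i)^\top y+Ms : Dy+se\ge\beta,\ s\ge0\}\\
    &\phantom{:}=\max_\lambda\{\beta^\top\lambda :
      \lambda\in\Lambda(f^i),\ e^\top\lambda\le M\}.
  \end{align*}
  This is an LP function, and it equals $\varphi_{f^i}(\beta)$ if
  $Y(\beta)\neq\emptyset$. Further, let
  \begin{align*}
    \rho(x,t)&:=\min_{y,s}\{s : Dy+se\ge\beta,\ Ux+se\ge tu,\ s\ge0\},\\
    \alpha_i(x,t)&:=ta_i-A_{i\cdot}x+\hat\varphi_0(x,t),
  \end{align*}
  and set $g:=\rho+\sum_{i=1}^m\max\{\alpha_i,\hat\varphi_i\}$ and
  $h:=\sum_{i=1}^m\hat\varphi_i$. Then
  \[
    V=\rho+\sum_{i=1}^m\max\{0,\alpha_i-\hat\varphi_i\}\ge0.
  \]
  We have $\rho(x,1)=0$ if and only if $x\in X$ and $S(x)\neq\emptyset$.
  In this case, \eqref{eq:lex} gives
  $(\alpha_i-\hat\varphi_i)(x,1)
  =a_i-A_{i\cdot}x-\min_{y\in S(x)}B_{i\cdot}y$. This proves the
  equivalence. Finally, $\rho(x,0)=0$ implies $Ux\ge0$.
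\end{proof}

By duality, $g(p)=\max_{j\in J}g_j^\top p$ and
$h(p)=\max_{\sigma\in\Sigma}h_\sigma^\top p$, where $J$ and $\Sigma$
index the dual vertices $\lambda$ of the two linear programs and each
$g_j$ or $h_\sigma$ has the form $R^\top\lambda$. With
$v_{\sigma j}:=g_j-h_\sigma$, we obtain
\[
  V=\min_{\sigma\in\Sigma}V_\sigma,\qquad
  V_\sigma(p):=g(p)-h_\sigma^\top p=\max_{j\in J}v_{\sigma j}^\top p\ge0.
\]
The zero set of $V$ is thus the union of the polyhedral cones
$K_\sigma$, and $Z$ is the union of the possibly empty polyhedra
$Z_\sigma$, where
\[
  K_\sigma:=\{p:v_{\sigma j}^\top p\le0\text{ for all }j\in J\},\qquad
  Z_\sigma:=\{x:(x,1)\in K_\sigma\}.
\]
The sets $J$ and $\Sigma$ may be exponentially large and are used only
in the proofs. By Cramer's rule, we can compute in polynomial time an
integer $\Delta\ge1$ such that every $v_{\sigma j}$ is an integer vector
divided by a positive integer, with all these integers at most $\Delta$
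in absolute value. We set
\begin{equation}\label{eq:constants}
  \Gamma:=(n+2)!\,\Delta^{n+2},\qquad
  \theta:=\norm{c}_1\Gamma+1,\qquad
  \kappa:=(\norm{c}_1+\theta)\Gamma+2.
\end{equation}
A vector is called \emph{short} if it is integral and has
$\ell_\infty$-norm at most~$\Gamma$. Every cone used below, in the
variables $p=(x,t)$ or $(p,\eta)\in\R^{n+2}$, is described by
inequalities of the types
\[
  \pm v_{\sigma j}^\top p\le0,\qquad v_{\sigma j}^\top p\le\pm\eta,
  \qquad \pm t\le0,\qquad \eta\ge0.
\]
After clearing denominators, we see that \emph{each such cone is
generated by short vectors}.

\begin{lemma}\label{lem:theta}
  If $Z_\sigma\neq\emptyset$, then $K_\sigma$ contains a short vector
  $(z,\tau)$ with $\tau\ge1$. Moreover, $|c^\top x|<\theta$ holds for
  all $x\in\Loc$. In particular, $|z^*|<\theta$.
\end{lemma}
\begin{proof}
  Consider short generators $(z,\tau)$ of $K_\sigma\cap\{t\ge0\}$. Every
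  $x\in Z_\sigma$ is a convex combination of the points
  $z/\tau\in Z_\sigma$ with $\tau\ge1$ plus a recession direction
  of~$Z_\sigma$. This proves the first claim. A point
  $x\in\Loc\cap Z_\sigma$ minimizes the objective over the convex
  set~$Z_\sigma$. The minimum is then also attained at one of the points
  $z/\tau$, and $|c^\top z/\tau|\le\norm{c}_1\Gamma<\theta$.
\end{proof}

By Lemma~\ref{lem:theta}, appending the inequality $c^\top x\ge-\theta$
to $Ux\ge u$ does not change~$Z$. We do this once and repeat the above
construction for the new description of~$X$. In the following, all
objects, including the constants in~\eqref{eq:constants}, refer to this
second run. By Lemma~\ref{lem:V}, we then also have
\begin{equation}\label{eq:rec}
  V(x,0)=0\implies c^\top x\ge0.
\end{equation}

\subsection{From the Violation Function to Global Equivalence}

On the strip $T:=\R^n\times[0,1]$, we consider
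\[
  H(x,t):=c^\top x+\theta(1-t)+\kappa V(x,t).
\]
Thus, $H=\theta+\ell+\kappa V$ with the linear function
$\ell(x,t):=c^\top x-\theta t$. For every short vector~$d$, the number
$\ell(d)$ is an integer with $|\ell(d)|\le\kappa-2$.

\begin{lemma}\label{lem:bound}
  We have $H(p)\ge z^*+V(p)$ for all $p\in T$.
\end{lemma}
\begin{proof}
  We claim that $c^\top x-z^*t+(\kappa-1)\eta\ge0$ holds on each cone
  \[
    \{(x,t,\eta): v_{\sigma j}^\top(x,t)\le\eta\text{ for all }j\in J,\
    t\ge0,\ \eta\ge0\}.
  \]
  It suffices to check short generators. If $\eta\ge1$, the claim follows
  from $|z^*|<\theta$ and the choice of~$\kappa$. If $\eta=0$ and $t>0$,
  it follows from $x/t\in Z$. If $\eta=t=0$, it follows
  from~\eqref{eq:rec}. For $p\in T$, the point $(p,V(p))$ lies in one of
  these cones. Hence, $H(p)\ge z^*t+\theta(1-t)+V(p)\ge z^*+V(p)$.
\end{proof}

Fixing $t=1$ already removes the coupling constraints in the original
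space.

\begin{theorem}\label{thm:global}
  The problem $\min_{x\in\R^n}H(x,1)$ can be written in polynomial time
  as a neutral problem whose only leader variables are~$x$. Its set of
  global minimizers is $\Glob$, and its optimal value is~$z^*$.
\end{theorem}
\begin{proof}
  Apply Lemma~\ref{lem:neutral} to $H=\theta+(\ell+\kappa g)-\kappa h$
  and substitute $t=1$. For $x\in Z$, we have $H(x,1)=c^\top x$. For
  $x\notin Z$, Lemma~\ref{lem:bound} gives $H(x,1)>z^*$.
\end{proof}

\subsection{From Global to Local Equivalence}

We now let the leader choose~$t$. The next lemma shows that this removes
all unwanted local minimizers outside the exceptional set
\[
  E:=\{p\in T: V(p)=0\text{ and }Z_\sigma=\emptyset
  \text{ for all $\sigma$ with }p\in K_\sigma\}.
\]
Every $(x,t)\in E$ satisfies $t=0$ and $x\neq0$. Indeed,
$(x,t)\in K_\sigma$ with $t>0$ implies $x/t\in Z_\sigma$, and the origin
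belongs to all cones~$K_\sigma$ while $Z\neq\emptyset$.

\begin{lemma}\label{lem:descent}
  Let $p=(x,t)\in T$.
  \begin{enumerate}
  \item[(i)] If $p\notin E\cup(\Loc\times\{1\})$, there is a short
    vector $d$ such that $p+sd\in T$ and $H(p+sd)\le H(p)-s$ hold for all
    sufficiently small $s>0$.
  \item[(ii)] If $p\in\Loc\times\{1\}$, then $p$ is a local minimizer of
    $H$ on~$T$. It is strict if $x$ is a strict local minimizer
    of~\eqref{eq:pc}.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $T_p$ be the cone of feasible directions of $T$ at~$p$. It is given
  by at most one sign condition on the last coordinate. Let
  $\Sigma_p:=\{\sigma:V_\sigma(p)=V(p)\}$ and, for $\sigma\in\Sigma_p$,
  let $J_\sigma:=\{j:v_{\sigma j}^\top p=V(p)\}$. For all $p'$ near~$p$,
  \begin{equation}\label{eq:local}
    V(p')=V(p)+\min_{\sigma\in\Sigma_p}\max_{j\in J_\sigma}
    v_{\sigma j}^\top(p'-p).
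  \end{equation}

  For~(i), we distinguish three cases. First, let $V(p)>0$ and fix
  $\sigma\in\Sigma_p$. Since $0\in T$, the cone
  \[
    \{(d,\eta): d\in T_p,\ v_{\sigma j}^\top d\le-\eta
    \text{ for all }j\in J_\sigma\}
  \]
  contains $(-p,V(p))$. It therefore has a short generator $(d,\eta)$
  with $\eta\ge1$. By~\eqref{eq:local}, we get
  $H(p+sd)-H(p)\le s(\ell(d)-\kappa)\le-s$ for small $s>0$.

  Second, let $V(p)=0$ and $t<1$. As $p\notin E$, there is a $\sigma$
  with $p\in K_\sigma$ and $Z_\sigma\neq\emptyset$. Take
  $d=(z,\tau)\in K_\sigma$ from Lemma~\ref{lem:theta}. Then
  $p+sd\in K_\sigma\cap T$ for small $s>0$, and
  $\ell(d)\le\norm{c}_1\Gamma-\theta=-1$.

  Third, let $V(p)=0$ and $t=1$, so that $x\in Z\setminus\Loc$. Since the
  finitely many sets $Z_\sigma$ are closed, one of them contains both $x$
  and a point $x'$ with $c^\top x'<c^\top x$. The cone
  \[
    \{d: d_{n+1}=0,\ v_{\sigma j}^\top d\le0\text{ for all }j\in J_\sigma\}
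  \]
  contains $(x'-x,0)$. Hence, it has a short generator $d$ with
  $\ell(d)<0$, which means $\ell(d)\le-1$. Moreover,
  $p+sd\in K_\sigma\cap T$ for small $s>0$. This proves~(i).

  For~(ii), first consider $p'=(x',t')\in T$ near $p$ with $V(p')=0$.
  Then $x'/t'\in Z$ is near~$x$. Since $c^\top x<\theta$ by
  Lemma~\ref{lem:theta},
  \begin{equation}\label{eq:onK}
    H(p')=t'c^\top(x'/t')+\theta(1-t')
    \ge t'c^\top x+\theta(1-t')\ge c^\top x=H(p).
  \end{equation}
  If $x$ is a strict local minimizer and $p'\neq p$, one of these
  inequalities is strict. Next, for $\sigma\in\Sigma_p$, we claim that
  $\ell(d)+(\kappa-1)\eta\ge0$ holds on the cone
  \[
    \{(d,\eta): d\in T_p,\ \eta\ge0,\ v_{\sigma j}^\top d\le\eta
    \text{ for all }j\in J_\sigma\}.
  \]
  For a short generator with $\eta\ge1$, this follows from the choice
  of~$\kappa$. For one with $\eta=0$, we have $p+sd\in K_\sigma\cap T$
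  for small $s>0$, so that \eqref{eq:onK} gives $\ell(d)\ge0$. This
  proves the claim. For every $p'\in T$ near~$p$, the point
  $(p'-p,V(p'))$ lies in one of these cones by~\eqref{eq:local}. Thus,
  \[
    H(p')-H(p)=\ell(p'-p)+\kappa V(p')\ge V(p')\ge0.
  \]
  Together with the strict version of~\eqref{eq:onK}, this proves~(ii).
\end{proof}

The descent in Lemma~\ref{lem:descent}\,(i) has a uniform rate, so it
survives a small perturbation of~$H$. We use such a perturbation to
eliminate~$E$. Let
\[
  \varepsilon:=\frac{1}{2\Gamma(\Gamma+1)}.
\]

\begin{lemma}\label{lem:perturb}
  Let $r\ge0$, and let $W:\R^{n+1}\times\R^r\to[0,\infty)$ be positively
  homogeneous. Suppose that
  \begin{enumerate}
  \item[(a)] $W(\cdot,q)$ is $(\Gamma+1)$-Lipschitz in the
    $\ell_\infty$-norm for every~$q$,
  \item[(b)] $W(p,q)>0$ for all $p\in E$ and all~$q$, and
  \item[(c)] for every $x\in\Loc$, there is a $q$ with $W(x,1,q)=0$.
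  \end{enumerate}
  Then the problem of minimizing $H(p)+\varepsilon W(p,q)$ over
  $T\times\R^r$ is locally equivalent to~\eqref{eq:pc} and has the
  optimal value~$z^*$. All its local minimizers satisfy $t=1$, and the
  points in~\textup{(c)} are local minimizers with value~$c^\top x$.
\end{lemma}
\begin{proof}
  Let $(p,q)\in T\times\R^r$. If $p\notin E\cup(\Loc\times\{1\})$, take
  $d$ from Lemma~\ref{lem:descent}\,(i). By~(a), a small step $s(d,0)$
  changes the objective by at most
  $-s+\varepsilon(\Gamma+1)\Gamma s=-s/2$. If $p=(x,0)\in E$, the points
  $\mu(p,q)$ with $\mu>0$ are feasible and have the value
  $\theta+\mu(c^\top x+\varepsilon W(p,q))$. By~\eqref{eq:rec} and~(b),
  this is strictly increasing in~$\mu$. In both cases, $(p,q)$ is not a
  local minimizer. Hence, all local minimizers satisfy
  $p\in\Loc\times\{1\}$.

  Conversely, the points in~(c) are local minimizers with value
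  $c^\top x$ by Lemma~\ref{lem:descent}\,(ii) and $W\ge0$. By
  Lemma~\ref{lem:bound}, the objective is at least~$z^*$, so those with
  $x\in\Glob$ are global minimizers. Every global minimizer is a local
  one and thus has the form $(x,1,q)$ with $x\in Z$ and
  $c^\top x+\varepsilon W(x,1,q)=z^*$. This implies $x\in\Glob$.
\end{proof}

We first treat the case in which $\Loc$ is bounded. It includes all
problems with a bounded set~$X$.

\begin{lemma}\label{lem:box}
  If $\Loc$ is bounded, then $\norm{x}_\infty\le\Gamma$ for all
  $x\in\Loc$.
\end{lemma}
\begin{proof}
  Let $x\in\Loc$ and $p=(x,1)$. Let $K'$ be the cone of all
  $p'=(x',t')$ with $t'\ge0$ such that $v_{\sigma j}^\top p'\ge0$
  whenever $v_{\sigma j}^\top p\ge0$, and $v_{\sigma j}^\top p'\le0$
  whenever $v_{\sigma j}^\top p\le0$. Suppose that $(z,0)\in K'$ and
  $s\ge0$. Then $v_{\sigma j}^\top(x+sz,1)$ and $v_{\sigma j}^\top p$
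  have the same sign for all $\sigma$ and~$j$. Thus, $x+sz$ lies in the
  same polyhedra $Z_\sigma$ as~$x$, with the same active inequalities.
  Near $x+sz$, the set $Z$ is therefore a translate of $Z$ near~$x$, and
  $x+sz\in\Loc$. Since $\Loc$ is bounded, $z=0$. Hence, all nonzero short
  generators $(z,\tau)$ of $K'$ have $\tau\ge1$. As $p\in K'$, the point
  $x$ is a convex combination of the corresponding points~$z/\tau$.
\end{proof}

\begin{theorem}\label{thm:bounded}
  Suppose that $\Loc$ is bounded. The problem
  \begin{equation}\label{eq:one}
    \min_{(x,t)\in T}\quad
    H(x,t)+\varepsilon\max\{0,\norm{x}_\infty-\Gamma t\}
  \end{equation}
  can be written in polynomial time as a neutral problem with the $n+1$
  leader variables $(x,t)$. A point $(x,t)$ is a local, strict local, or
  global minimizer of~\eqref{eq:one} if and only if $t=1$ and $x$ is a
  minimizer of the same type of~\eqref{eq:pc}. Corresponding minimizers
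  have the same objective value.
\end{theorem}
\begin{proof}
  The function $W(x,t):=\max\{0,\norm{x}_\infty-\Gamma t\}$ is an LP
  function, so the first claim follows from Lemma~\ref{lem:neutral}. We
  apply Lemma~\ref{lem:perturb} with $r=0$. Condition~(a) is clear,
  (b)~holds because $t=0$ and $x\neq0$ on~$E$, and (c)~is
  Lemma~\ref{lem:box}. It remains to consider strictness. If $x$ is a
  strict local minimizer, so is $(x,1)$ by
  Lemma~\ref{lem:descent}\,(ii) and $W\ge0=W(x,1)$. If $x\in\Loc$ is not
  strict, there are points $x^k\in Z\setminus\{x\}$ with $x^k\to x$ and
  $c^\top x^k=c^\top x$. For large~$k$, they belong to~$\Loc$. Then
  $(x^k,1)$ and $(x,1)$ have the same value in~\eqref{eq:one}, so $(x,1)$
  is not strict.
\end{proof}

If $\Loc$ is unbounded, we cannot penalize large values of~$x$. Instead,
the leader supplies a vector $q$ that certifies that $p$ lies in a cone
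$K_\sigma$ with $Z_\sigma\neq\emptyset$.

\begin{theorem}\label{thm:general}
  With $p=(x,t)$, the problem
  \begin{equation}\label{eq:two}
    \min_{p\in T,\ q\in\R^{n+1}}\
    H(p)+\varepsilon\bigl(g(p)+g(q)-h(p+q)
    +\max\{0,\norm{x}_\infty-q_{n+1}\}\bigr)
  \end{equation}
  can be written in polynomial time as a neutral problem with $2n+2$
  leader variables. It is locally equivalent to~\eqref{eq:pc} and has the
  optimal value~$z^*$. Every $x\in\Loc$ is the projection of a local
  minimizer of~\eqref{eq:two} with value~$c^\top x$.
\end{theorem}
\begin{proof}
  The objective is $\theta$ plus a difference of two LP functions of
  $(p,q)$, so Lemma~\ref{lem:neutral} applies. Let $W(p,q)$ be the factor
  of $\varepsilon$ in~\eqref{eq:two}. It is positively homogeneous, and
  \begin{equation}\label{eq:witness}
    g(p)+g(q)-h(p+q)
    =\min_{\sigma\in\Sigma}\bigl(V_\sigma(p)+V_\sigma(q)\bigr)\ge0.
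  \end{equation}
  We check the conditions of Lemma~\ref{lem:perturb}. Each $V_\sigma$ is
  Lipschitz with constant $(n+1)\Delta\le\Gamma$, which gives~(a).
  For~(b), suppose that $p\in E$ and $W(p,q)=0$. Then
  $q_{n+1}\ge\norm{x}_\infty>0$, and \eqref{eq:witness} yields a $\sigma$
  with $p,q\in K_\sigma$. Scaling $q$ by $1/q_{n+1}$ shows that
  $Z_\sigma\neq\emptyset$, which contradicts $p\in E$. For~(c), let
  $x\in\Loc$, $p=(x,1)$, and $q=\norm{x}_\infty\,p$. Then
  $W(p,q)=(1+\norm{x}_\infty)V(p)=0$.
\end{proof}

\begin{remark}\label{rem:opt}
  The definition of $Z$ enters the proofs only through
  Lemma~\ref{lem:V}. This lemma also holds for the optimistic feasible
  set $\{x\in X: Ax+By\ge a\text{ for some }y\in S(x)\}$ if it is
  nonempty. To see this, add the rows $Ax+By+se\ge ta$ to the definition
  of~$\rho$. Let $\hat\varphi$ and $\hat\varphi'$ be the finite
  extensions, constructed as in that proof, of the minimum of $f^\top y$
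  subject to $Dy\ge tb-Cx$ without and with the additional rows
  $By\ge ta-Ax$. A point $x$ is feasible if and only if $\rho(x,1)=0$ and
  $\hat\varphi'(x,1)\le\hat\varphi(x,1)$. Thus, we can take
  $g=\rho+\max\{\hat\varphi',\hat\varphi\}$ and $h=\hat\varphi$.
  Theorems~\ref{thm:global}, \ref{thm:bounded}, and~\ref{thm:general}
  therefore hold for optimistic coupling constraints as well.
\end{remark}

\section{The Need for Additional Leader Variables}

We now show that neither the variable $t$ nor the boundedness of $\Loc$
can be dropped from Theorem~\ref{thm:bounded}. The first of these two
results rests on ideas of Sugishita and Carvalho~\cite{SC-single}. They
encode a truth assignment in one leader variable, and they find a local
minimizer of a bounded problem with one leader variable and no coupling
constraints in polynomial time. We prove the variants that we need.

Consider a formula in conjunctive normal form with variables
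$\xi_1,\dots,\xi_k$ and $r$ nonempty clauses. Let $X=[-2^k,2^k]$ and
$c=0$. We abbreviate $\omega_1:=x$ and $\omega_{j+1}:=y_j-2^{k-j}$ for
$j\in[k-1]$. The follower solves
\begin{equation}\label{eq:gadget}
\begin{aligned}
  \min_{y,y'}\quad
  &(r+1)\sum_{j=1}^k2^{k-j}y_j+\sum_{i=1}^ry'_i\\
  \st\quad
  &\pm\omega_j\le y_j\le2^k,\quad y'_i\le2^k
  &&\text{for all }j\in[k],\ i\in[r],\\
  &y'_i\ge\omega_j &&\text{if clause $i$ contains }\xi_j,\\
  &y'_i\ge-\omega_j &&\text{if clause $i$ contains }\neg\xi_j,
\end{aligned}
\end{equation}
and the coupling constraints are $y_k=1$ and $y'\ge0$.

\begin{lemma}\label{lem:gadget}
  For all $x\in X$, Problem~\eqref{eq:gadget} has a compact feasible set
  and a unique solution. The set $Z$ consists of integers and is in
  bijection with the set of satisfying assignments. The assignment
  belonging to $x\in Z$ can be computed in polynomial time.
\end{lemma}
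\begin{proof}
  Compactness is clear. Define $(\bar y,\bar y')$ recursively by setting
  each variable to its largest lower bound, and let $\bar\omega_j$ be the
  resulting value of~$\omega_j$. This point is feasible because
  $|\bar\omega_j|\le2^{k-j+1}$. For any feasible $(y,y')$, let
  $\delta_j:=y_j-|\omega_j|\ge0$. Induction gives
  $|\omega_j-\bar\omega_j|\le\sum_{l<j}\delta_l$, and hence
  \[
    y_j-\bar y_j\ge\delta_j-\sum_{l<j}\delta_l,\qquad
    y'_i-\bar y'_i\ge-\sum_{l=1}^k\delta_l.
  \]
  Since $2^{k-l}-\sum_{j>l}2^{k-j}=1$, the objective value of $(y,y')$
  exceeds that of $(\bar y,\bar y')$ by at least $\sum_l\delta_l$. An
  optimal point thus has $\delta=0$, which gives $y=\bar y$ and then
  $y'=\bar y'$.

  The constraint $y_k=1$ means $|\bar\omega_k|=1$, and we have
  $|\bar\omega_j|=2^{k-j}+\bar\omega_{j+1}$ for $j<k$. By backward
  induction, these equations have exactly one solution for each sign
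  pattern, and each $\bar\omega_j$ is an odd integer with
  $|\bar\omega_j|<2^{k-j+1}$. Let $\xi_j$ be true if and only if
  $\bar\omega_j>0$. Then $\bar y'_i\ge0$ holds if and only if clause $i$
  is satisfied.
\end{proof}

\begin{theorem}\label{thm:lower}
  Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm solves
  either of the following tasks. The output may be optimistic or
  pessimistic.
  \begin{enumerate}
  \item[(i)] Given a solvable problem~\eqref{eq:pc} with $n=1$ and
    bounded~$X$, compute a locally equivalent problem without coupling
    constraints whose only leader variable is~$x$.
  \item[(ii)] Given a solvable problem~\eqref{eq:pc} with $n=2$, compute
    a locally equivalent problem without coupling constraints with leader
    variables $(x,w)$, for $w$ of any dimension, such that $w$ is bounded
    on the set of global minimizers.
  \end{enumerate}
\end{theorem}
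\begin{proof}
  We first collect properties of a problem without coupling constraints
  that has a global minimizer. Write its objective~\eqref{eq:wo} as
  $F(p)=\tilde c^\top p+\psi(\tilde b-\tilde Cp)$, where $\psi(\beta)$ is
  the minimum or maximum of $\tilde d^\top y$ over the lower-level
  solutions for the right-hand side~$\beta$. As $F$ is finite at one
  point, the derivation of~\eqref{eq:lex} applies with
  $\pm\tilde d^\top$ in place of~$B_{i\cdot}$. It shows that
  $\bar\Omega$ is the projection of the polyhedron
  $\{(p,y):p\in\Omega,\ \tilde Cp+\tilde Dy\ge\tilde b\}$. It also shows
  that, on the cone of feasible right-hand sides, $\psi$ is a difference
  of two maxima of finitely many linear functions. Hence, $\psi$ is
  positively homogeneous and Lipschitz, and $F$ is Lipschitz and
  piecewise affine with finitely many polyhedral pieces. Being bounded
  from below, $F$ attains its minimum on every nonempty polyhedron
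  in~$\bar\Omega$. Both $\psi$ and $F$ can be evaluated by solving two
  linear programs.

  (i) Apply the algorithm to the instance from Lemma~\ref{lem:gadget},
  and suppose that the formula is satisfiable. As $c=0$, the local
  minimizers of $F$ on the interval $\bar\Omega$ are exactly the points
  of~$Z$. Compute $I:=\bar\Omega\cap X\supseteq Z$ by linear programming.
  If $I$ is a single point, this point lies in~$Z$. Otherwise, divide $I$
  into $N=2^{k+3}$ equal parts, which have length at most~$1/4$, with
  endpoints $x_0<\dots<x_N$.

  Bisection finds an index $i$ such that no neighbor of $x_i$ in this
  grid has a smaller value. Indeed, compare $F(x_l)$ and $F(x_{l+1})$ in
  the middle of the current index range. Keep the indices up to $l$ if
  $F(x_l)\le F(x_{l+1})$, and those from $l+1$ on otherwise. Now set
  $x_{-1}:=-\infty$ and $x_{N+1}:=\infty$. The minimum of $F$ over
  $\{x\in\bar\Omega:x_{i-1}\le x\le x_{i+1}\}$ is attained. By the choice
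  of~$i$, it is attained at a point strictly between $x_{i-1}$
  and~$x_{i+1}$. This point is a local minimizer. It thus lies in
  $Z\subseteq I$ and has distance at most $1/4$ from~$x_i$. Rounding
  $x_i$ to the nearest integer therefore yields a satisfying assignment.

  For an arbitrary formula, run this procedure up to its polynomial time
  bound and accept only if it returns a satisfying assignment. This
  decides satisfiability.

  (ii) Given a formula $\Phi$ in the variables $\xi_2,\dots,\xi_k$, add
  the literal $\xi_1$ to every clause. Take the instance from
  Lemma~\ref{lem:gadget} and call its leader variable~$x_1$. Add a leader
  variable $x_2\ge0$, a follower variable $y'_0$ with cost~$1$ and
  $\max\{-x_1,-x_2\}\le y'_0\le2^k$, and the coupling constraint
  $y'_0\ge0$. The latter forces $x_2=0$ if $\xi_1$ is true and is void
  otherwise. Hence, $Z=\Loc=\Glob$ is nonempty. It contains a ray
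  $\{x_1\}\times[0,\infty)$ if $\Phi$ is satisfiable, and it lies in
  $\{x_2=0\}$ otherwise.

  Apply the algorithm, and let $e_2$ be the unit vector of $x_2$ in the
  space of $p=(x,w)$. We claim that $\Phi$ is satisfiable if and only if
  \begin{equation}\label{eq:test}
    e_2\text{ is a recession direction of }\bar\Omega
    \quad\text{and}\quad
    \pi:=\tilde c^\top e_2+\psi(-\tilde Ce_2)=0.
  \end{equation}
  Both conditions can be tested by linear programming, so the claim
  finishes the proof. Under the first condition, $\pi$ is finite and
  $F(p+se_2)-s\pi$ is bounded in $s\ge0$ for every $p\in\bar\Omega$,
  because $\psi$ is positively homogeneous and Lipschitz.

  If $\Phi$ is satisfiable, there are global minimizers
  $p_s=(x_1,s,w_s)$ for all $s\ge0$ such that $p_s-se_2$ is bounded.
  Thus, $e_2$ is a recession direction of~$\bar\Omega$. Moreover,
  $F(p_0+se_2)-F(p_s)$ is bounded and $F(p_s)$ is constant, so $\pi=0$.

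  Conversely, suppose that \eqref{eq:test} holds. Then
  $\mu(s):=\min\{F(p):p\in\bar\Omega,\ x_2=s\}$ is defined and bounded
  for large~$s$. It is the minimum of finitely many value functions of
  linear programs with the parameter $s$ in the right-hand side. Hence,
  it is affine, and thus constant, on some interval $(s_0,\infty)$ with
  $s_0>0$. A point that attains $\mu(s)$ for some $s>s_0$ is then a local
  minimizer of $F$ with $x_2>0$. Its projection lies in~$\Loc$, so $\Phi$
  is satisfiable.
\end{proof}

The instances in this proof satisfy the standing assumptions
of~\cite{HLST} and have unique lower-level solutions. The theorem
therefore also holds under those assumptions, and for optimistic
coupling constraints.

\section{Conclusion}

Every solvable pessimistic linear bilevel problem with coupling
constraints can be transformed in polynomial time into a problem without
coupling constraints that has the same local and global minimizers after
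projection. The new problem can be read as an optimistic or as a
pessimistic one. Consequently, characterizations of local minimizers and
methods that compute them carry over to problems with coupling
constraints. If the set of local minimizers is bounded and
$\mathrm{P}\neq\mathrm{NP}$, the worst-case number of additional leader
variables is exactly one, compared with zero for global minimizers.

We do not know whether the $n+2$ additional variables in the unbounded
case can be reduced to a constant number. Moreover, the constants
in~\eqref{eq:constants} have polynomial encoding length but are
worst-case bounds, and numerical use would require sharper ones.

\end{document}
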